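# Sharp type-I error bounds for signature tests on path space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the critical value of a signature-based novelty test must be, as a function of both the significance level and the truncation level. For laws of rough differential equations (RDEs) with Gaussian drivers, we replace the threshold of Gasteratos, Jacquier, Lemercier, Lyons and Salvi (2025), which diverges with the truncation level, by one that stays bounded. For every uniformly elliptic equation in dimension at least two, driven by fractional Brownian motion with Hurst index $H\in(1/4,1/2]$, the logarithm of this threshold has the optimal order at all truncation levels $N\ge2$. We then identify the exact leading constant, through a deterministic control problem, when $N$ is at least proportional to $\log(1/\alpha)^{1/(1+2H)}$, where $\alpha$ is the significance level. In particular, we obtain the exact logarithmic asymptotics of the worst-case false positive rate for the untruncated signature kernel.

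**MSC:** 60L10, 60L20, 60F10, 62M07

## 1 Introduction

A novelty detector for trajectories is useful only if its false alarms can be controlled. When many segments are screened, this control is needed at levels too small to calibrate by sampling. Let $\mu$ be the law of a reference process $Y:[0,1]\to\mathbb R^d$, and let $S_N(Y)$ be its signature truncated at level $N$, with $S_\infty=S$. We study tests that reject $H_0:Y\sim\mu$ when $\langle w,S_N(Y)\rangle>r$.

The smallest threshold that gives level $\alpha$ for each normalised functional is
$$
r_N(\alpha):=\inf\Big\{r>0:\ \sup_{\|w\|_2\le1}\mu\big(\langle w,S_N(Y)\rangle>r\big)\le\alpha\Big\}.
$$
We also consider
$$
\bar r_N(\alpha):=\inf\big\{r>0:\ \mu\big(\|S_N(Y)\|_1>r\big)\le\alpha\big\}\ \ge\ r_N(\alpha),
$$
where $\|\cdot\|_1$ is the sum of the Euclidean norms of the levels. This second threshold is valid even when $w$ is chosen after seeing the path. Both thresholds are nondecreasing in $N$.

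Suppose that $Y$ solves an RDE whose Gaussian driver has Cameron–Martin paths of finite $q$-variation. Throughout the paper,
$$
u:=\log(1/\alpha),\qquad m:=(1\vee u)^{q/2}.
$$
In this setting, the type-I error theorem of Gasteratos et al. (2025, Section 3.2) gives a threshold of the form
$$
\sqrt N\,d^N C^N m^N. \tag{1.1}
$$
It grows geometrically in $N$, so it says nothing about the untruncated kernel, and it comes with no lower bound.

### 1.1 Contributions

For the same class of equations, Theorem 3.1 improves (1.1) to
$$
\bar r_N(\alpha)\le(1+Cm/N)^N\le e^{Cm}. \tag{1.2}
$$
For $N\le m$ this gains a factor $N^N$, up to a geometric factor. For larger $N$ the threshold saturates.

The remaining results concern uniformly elliptic equations with $d\ge2$, driven by fractional Brownian motion (fBm) with $H\in(1/4,1/2]$. Here $q=2/(1+2H)$, and diffusions are included. Theorem 3.5 shows that, for every such equation and all small $\alpha$,
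$$
r_N(\alpha)\ge(1+m/N)^{cN}\qquad\text{for all }2\le N\le\infty .
$$

Our main result, Theorem 3.8, gives the sharp constant. If $\alpha\to0$ and $N/m\to\theta\in(0,\infty]$, then
$$
\frac{\log r_N(\alpha)}m\quad\text{and}\quad\frac{\log\bar r_N(\alpha)}m\quad\text{both converge to}\quad\Lambda(\theta)=\inf_{0<\lambda\le1}\Big\{\kappa(\lambda)+\theta\log\frac1\lambda\Big\}.
$$
Here $\kappa(\lambda)$ is the fastest exponential growth rate of the $\lambda$-dilated signature that a deterministic control can produce with unit energy per unit time. The limit depends on neither the drift nor the starting point. No periodicity or bracket condition is imposed on the vector fields.

### 1.2 Related work

The bound (1.1) rests on the transportation-cost inequalities of Gasteratos and Jacquier (2023). These recover the Weibull estimates of Cass, Litterer and Lyons (2013), who combined greedy partitions with Borell's inequality. Friz and Riedel (2013) developed that method for linear equations, and Chevyrev and Lyons (2016) applied it to the whole signature. Our bound (1.2) is a short consequence of their method. The substance of this paper lies in the lower bounds and the exact constant.

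For the Gaussian process itself, Lechiheb (2025) gives concentration estimates at a fixed truncation level, with constants that depend on the level.

The closest lower bounds concern the endpoint $Y_1$, that is, the first level of the signature. Boedihardjo and Geng (2022) showed by an example that the Weibull exponent $1+2H$ cannot be improved. Boedihardjo, Geng and Wang (2026) obtained lower bounds with exactly this exponent under a noncommutativity condition, without matching constants. We borrow from these two papers the idea of shifting the noise by rapid oscillations. In the second paper the shifts are closed loops that depend on the state.

Matrix developments have been used to bound signatures from below since Hambly and Lyons (2010); see also Boedihardjo, Geng and Souris (2020). Chang, Lyons and Ni (2018) used the shuffle identity for the same purpose. We also use three classical devices: Neumann bracketing, Richardson extrapolation, and the self-synchronising marker words of coding theory.

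## 2 Signature statistics and reference measures

Constants $c,C>0$ may change from line to line. They never depend on $N$ or $\alpha$.

### 2.1 Tensor norms

For a tensor series $A$, let $\pi_kA$ be its component of degree $k$, with the Hilbert–Schmidt norm. Put
$$
\|A\|_1=\sum_k\|\pi_kA\|,\qquad\|A\|_2^2=\sum_k\|\pi_kA\|^2,\qquad\delta_\lambda A=\sum_k\lambda^k\pi_kA.
$$
We write tensor products by juxtaposition and identify words with basis tensors. The *support* of a tensor is the set of words with nonzero coefficient. The norm $\|\cdot\|_1$ is submultiplicative. For $0<\lambda\le1$,
$$
\sum_{k\le N}\|\pi_kA\|\le\lambda^{-N}\|\delta_\lambda A\|_1,\qquad\sum_{k>N}\|\pi_kA\|\le2^{-N}\|\delta_2A\|_1. \tag{2.1}
$$
Concatenation of paths multiplies signatures. Time reversal inverts the signature and preserves the norm of each level.

### 2.2 Laws of RDE solutions

The reference process solves
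$$
dY_t=V_0(Y_t)\,dt+V(Y_t)\,d\mathbf X_t,\qquad Y_0=y_0\in\mathbb R^d,
$$
and $S(Y)$ is the signature of the full rough path solution.

**Assumption 2.1.** The driver $X$ is a centred continuous Gaussian process, realised on path space, with a geometric $p$-rough path lift $\mathbf X$. Its Cameron–Martin space $\mathbb H$ embeds continuously in $C^{q\text{-var}}$, where $1\le q\le p$ and $1/p+1/q>1$. For $\omega$ in a set of full measure, $\mathbf X(\omega+h)=T_h\mathbf X(\omega)$ for all $h\in\mathbb H$, where $T_h$ is Young translation. The vector fields are $\mathrm{Lip}^\gamma$ for some $\gamma>p$.

The translation property holds for natural Gaussian lifts (Friz and Victoir, 2010, Lemma 15.58).

**Assumption 2.2.** The driver is a standard fBm with $H\in(1/4,1/2]$, and $d\ge2$. The vector fields are $C_b^\infty$, and $VV^\top\ge cI$ on $\mathbb R^d$.

Assumption 2.2 implies Assumption 2.1 with $q=2/(1+2H)$ and $p=1/\beta$, where we fix $\beta\in(1/4,H)$. See Friz et al. (2016) for the embedding at this value of $q$. In this case $u=m^{1+2H}$ when $u\ge1$.

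We adjoin time to $\mathbf X$ as a coordinate that is never translated. We write $S(y;T_h\mathbf x)$ for the signature of the solution started at $y$ and driven by $T_h\mathbf x$. We write $S(y;h)$ for the signature of the *skeleton*
$$
dz=V(z)\,dh,\qquad z(0)=y,
$$
which has no drift. The following two estimates hold uniformly in the starting points and in the time interval.

- **(F1)** There is $\varepsilon_0>0$ such that $\|\mathbf x\|_{p\text{-var}}^p+\|h\|_{q\text{-var}}^q\le\varepsilon_0$ implies $\|\delta_2S(y;T_h\mathbf x)-1\|_1\le1$.
- **(F2)** If $\|\mathbf x\|_{p\text{-var}}\le1$ and $\|h\|_{q\text{-var}},\|h'\|_{q\text{-var}}\le R$, then
$$
\|S(y;T_h\mathbf x)-S(y';h')\|_1\le C_R\big(\|\mathbf x\|_{p\text{-var}}+|y-y'|+\|h-h'\|_{q\text{-var}}\big).
$$

These are the standard growth and local Lipschitz estimates for translation and for full RDE solutions (Friz and Victoir, 2010, Section 9.4 and Theorems 10.36 and 10.38). They are summed over all levels using the factorial bounds of Lyons (1998, Theorems 2.2.1 and 2.2.2).

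Fix a set $G$ with $\mathbb P(G)\ge1/2$ on which the translation property holds and $\|\mathbf X\|_{p\text{-var}}$ is bounded. Under Assumption 2.2 we also require that $\|\mathbf X\|_{p\text{-var};[s,t]}\le C|t-s|^\beta$ on $G$. Borell's inequality states that, outside an event of probability at most $e^{-u}$,
$$
X=\omega+h\quad\text{for some }\omega\in G\text{ and }h\in\mathbb H\text{ with }\tfrac12\|h\|_{\mathbb H}^2\le u. \tag{2.2}
$$

**Lemma 2.3.** *For $0<\lambda\le2$,*
$$
\log\|\delta_\lambda S(y;T_h\mathbf x)\|_1\le C\lambda\big(1+\|\mathbf x\|_{p\text{-var}}^p+\|h\|_{q\text{-var}}^q\big).
$$

*Proof.* The quantity in (F1) is a continuous superadditive function of the interval. We can therefore cut the interval into at most $1+\varepsilon_0^{-1}(\|\mathbf x\|^p_{p\text{-var}}+\|h\|^q_{q\text{-var}})$ pieces on which (F1) applies. The signature $g$ of each piece satisfies $\|\delta_\lambda g\|_1\le1+\lambda/2$. Multiplying these bounds proves the claim. ∎

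### 2.3 The energy of a control

For the rest of this section we work under Assumption 2.2. Put $\sigma=H+1/2$ and $b_H=(2\Gamma(2H+1)\sin\pi H)^{-1}\le1$. The spectral representation of fBm (see Pipiras and Taqqu, 2000) gives
$$
\tfrac12\|h\|_{\mathbb H}^2=\inf\big\{b_H\|(-\Delta)^{\sigma/2}f\|^2_{L^2(\mathbb R)}:\ f-f(0)=h\text{ on }[0,1]\big\}. \tag{2.3}
$$
It suffices to take $f\in W^{\sigma,2}(\mathbb R)$. Indeed, frequencies below $\delta$ contribute a path that tends to zero in $C^1[0,1]$ as $\delta\to0$.

Let $\Delta_I$ be the Neumann Laplacian on a bounded interval $I$. Define
$$
\mathcal E_I(h):=b_H\|(-\Delta_I)^{\sigma/2}h\|^2_{L^2(I)},\qquad\mathcal E:=\mathcal E_{[0,1]}.
$$
We also use an energy density. For $H=1/2$, let $D_f=|\dot f|^2/2$. For $H<1/2$, let
$$
D_f(t)=c_H\int_{\mathbb R}\frac{|f(t)-f(s)|^2}{|t-s|^{2+2H}}\,ds,
$$
where $c_H$ is chosen so that $f(t)=e^{i\xi t}$ has density $b_H|\xi|^{2\sigma}$. By Parseval's identity, $\int_{\mathbb R}D_f$ is the quantity minimised in (2.3). Likewise $\mathcal E_I(h)=\int_ID_{\tilde h}$, where $\tilde h$ is the periodic extension of $h$ by even reflection.

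**Lemma 2.4.**

*(a) Reparametrising $I$ affinely to $[0,1]$ multiplies the energy by $|I|^{2H}$.*

*(b) If the intervals $I_j\subset I$ have disjoint interiors, then $\sum_j\mathcal E_{I_j}(h)\le\mathcal E_I(h)$. Moreover, $\mathcal E(h)\le\frac12\|h\|^2_{\mathbb H}$.*

*(c) On $[0,1]$ we have $\|h\|_{q\text{-var}}^2\le C\|h-h(0)\|_{\mathbb H}^2\le C'\mathcal E(h)\le C''\|\dot h\|_{L^2}^2$.*

*(d) Let $f$ be defined on $[0,M]$, vanish at $0$, and be bounded and Lipschitz uniformly in $M$. Suppose that, apart from a set of bounded length, $[0,M]$ consists of boundedly many intervals on each of which $f$ is a time and space translate of a fixed periodic Lipschitz path. Suppose that the density of each of these periodic paths has mean at most $\bar e$. Let $\varphi$ vanish at $0$ and $M$, with $|\varphi|,|\dot\varphi|\le\varepsilon$. Then, as $M\to\infty$,*
$$
\tfrac12\|(f+\varphi)(M\,\cdot)\|^2_{\mathbb H}\le\big(\sqrt{\bar e}+\varepsilon+o(1)\big)^2M^{1+2H}.
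$$

*Proof.* Part (a) is scaling.

For (b), cutting an interval or the line at finitely many points enlarges the domain of the form $\int|\dot f|^2$. It therefore lowers the associated operator in the sense of forms. By the Heinz inequality, this order is preserved under the power $\sigma\le1$. For the second assertion, cut the line at $0$ and $1$ and use (2.3).

In (c), the first inequality is the Cameron–Martin embedding. For the second, subtract the mean from $\tilde h$, multiply by a smooth cutoff, and use (2.3). The third follows from the cosine expansion.

For (d), extend $f$ by returning linearly to zero on $[M,M+1]$, and by zero elsewhere. Its density is bounded. Inside one of the given intervals, at distance $\varrho\ge1$ from the ends, the density differs from the periodic one by $O(\varrho^{-1-2H})$. At distance $\varrho\ge1$ from $[0,M+1]$ it is $O(\varrho^{-1-2H})$. Hence $\int D_f\le\bar eM+O(1)$. By interpolation,
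$$
\int D_\varphi\le b_H\|\varphi\|_{L^2}^{2-2\sigma}\|\dot\varphi\|_{L^2}^{2\sigma}\le\varepsilon^2M.
$$
The triangle inequality, scaling and (2.3) finish the proof. ∎

**Definition 2.5.** A control $h$ on $[0,T]$ is *$T$-admissible* if $\mathcal E_{[0,T]}(h)\le T$. For $0<\lambda\le1$ and $0<\theta<\infty$, set
$$
\kappa(\lambda):=\limsup_{T\to\infty}\frac1T\sup_{y\in\mathbb R^d,\ h\ T\text{-admissible}}\log\|\delta_\lambda S(y;h)\|_1,
$$
$$
\Lambda(\theta):=\inf_{0<\lambda\le1}\{\kappa(\lambda)+\theta\log(1/\lambda)\},\qquad\Lambda(\infty):=\kappa(1).
$$

A $T$-admissible control, reparametrised to $[0,1]$, has energy at most $T^{1+2H}=T^{2/q}$. By Lemmas 2.3 and 2.4(c), there is $C_1$ such that, for $T\ge1$,
$$
\|\delta_2S(y;h)\|_1\le e^{C_1T} \tag{2.4}
$$
for every $T$-admissible $h$ and every restriction of it. In particular $\kappa$ is finite. By (F2) and approximation by cosine polynomials, the supremum defining $\kappa$ may be restricted to Lipschitz controls.

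### 2.4 Loops with closed controls

Let $V^+=V^\top(VV^\top)^{-1}$. Every Lipschitz path $z$ is the skeleton of the control $\int V^+(z)\,dz$. This control need not be closed when $z$ is a loop. The distinction matters: repeating a closed control $n$ times in unit time costs energy $O(n^{1+2H})$, whereas an open one costs order $n^2$.

For paths $a,b$, taken up to translation, let $(a,b)$ be the concatenation of $a$, $b$, the reversal of $a$, and the reversal of $b$. Regard $e_1,e_2$ as unit segments, and define the loops
$$
\mathsf c_1=(e_1,e_2),\qquad\mathsf c_2=(e_1,\mathsf c_1),\qquad\mathsf c_3=(e_1,\mathsf c_2),\qquad z_0=(\mathsf c_2,\mathsf c_3).
$$
Let $z_1$ be $z_0$ with the first two coordinates exchanged. By Chen's identity,
$$
S(z_i)=1+L_i+(\text{terms of degree}\ge8),\qquad L_0=[\mathrm{ad}_{e_1}^2e_2,\mathrm{ad}_{e_1}^3e_2],
$$
and $L_1$ is $L_0$ with the letters $1$ and $2$ exchanged. Put
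$$
\mathsf x_0=1121211,\qquad\mathsf x_1=2212122.
$$
The splittings $112\,|\,1211$ and $1121\,|\,211$ give $\langle\mathsf x_i,L_i\rangle=3+3=6$.

Each $z_i$ traverses two loops once in each direction, so every one-form integrates to zero along it. Thus *every translate and dilate of $z_i$ is generated by a closed control*.

## 3 Critical values for novelty detection

### 3.1 A non-asymptotic threshold

For $N=\infty$, we read $(1+x/N)^N$ as $e^x$.

**Theorem 3.1 (Type-I error, upper bound).** *Under Assumption 2.1 there is $C_0$ such that, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$
\|\delta_\lambda S(Y)\|_1\le e^{C_0\lambda m}\qquad\text{for all }0<\lambda\le2. \tag{3.1}
$$
*Consequently, $\bar r_N(\alpha)\le(1+3C_0m/N)^N$ for all $1\le N\le\infty$.*

*Proof.* The first assertion follows from (2.2) and Lemma 2.3, and it covers $N=\infty$. For finite $N$, put $x=C_0m/N$ and $\lambda=1/(1+x)$. By (2.1), and since $e^s\le1+2s$ on $[0,1]$,
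$$
\|S_N(Y)\|_1\le(1+x)^Ne^{Nx/(1+x)}\le(1+3x)^N.\qquad∎
$$

**Remark 3.2.** Gasteratos et al. (2025) also allow an abstract transportation-cost hypothesis with cost $\|x-y\|_\gamma^{p'}$, where $\|\cdot\|_\gamma$ is a Hölder norm. They use it to obtain $\|Y\|_\gamma\le R:=C(1\vee u)^{1/(2p')}$ with probability at least $1-\alpha$. For $\gamma>1/2$, Lyons' factorial estimate then gives
$$
\bar r_N(\alpha)\le\sum_{k\le N}\frac{(CR)^k}{\Gamma(1+k\gamma)},
$$
which is again bounded in $N$. For $\gamma<1/2$ and $d\ge2$, the Hölder norm does not control the signature. A circle of radius $n^{-\gamma}$ traversed $n$ times has bounded Hölder norm and area $\pi n^{1-2\gamma}$. This is why Assumption 2.1 is stated for the lift.

### 3.2 Steering the reference process

Assumption 2.2 is in force from now on. A *move* is a pair $(y,\eta)$, where $\eta$ is a Lipschitz control on some interval $[0,\tau]$. We write $y^+$ for the endpoint of its skeleton. The next lemma says that a move played at high speed can be followed despite the noise.

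**Lemma 3.3.** *Fix finitely many moves. There are constants $C_*,C$ and a finite set of Lipschitz corrections with the following property for all large $M$.*

*Let $\omega\in G$, let $(y,\eta)$ be one of the moves, let $[s,s+\tau/M]\subset[0,1]$, and let $|y'-y|\le C_*M^{-\beta}$. For a suitable correction $\chi$, consider the solution on this interval that starts at $y'$ and is driven by $\mathbf X(\omega)$ translated by $(\eta+M^{-\beta}\chi)(M(\cdot-s))$. It ends within $C_*M^{-\beta}$ of $y^+$, and its signature is within $CM^{-\beta}$ of $S(y;\eta)$ in $\|\cdot\|_1$.*

*Proof.* Let $z$ be the skeleton of the move, and let $\Phi_t$ be the derivative of its flow. For $\xi\in\mathbb R^d$, set
$$
\chi^\xi_t=\frac1\tau\int_0^tV^+(z(r))\,\Phi_r\,\xi\,dr.
$$
Let $F(y',\xi)$ be the endpoint of the skeleton started at $y'$ with control $\eta+\chi^\xi$. Variation of constants gives
$$
F(y',\xi)=y^++\Phi_\tau(y'-y+\xi)+O(|y'-y|^2+|\xi|^2).
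$$
Put $\delta=M^{-\beta}$. Choose $\xi\in\mathbb Z^d$ with $|y'-y+\delta\xi|\le\sqrt d\,\delta$, and take $\chi=\chi^\xi$. Since $|\xi|\le C_*+\sqrt d$, only finitely many corrections occur.

On the given interval the noise has $p$-variation $O(\delta)$. By (F2) and the expansion of $F$, the endpoint error is at most
$$
C'\delta+C'(C_*+\sqrt d)^2\delta^2.
$$
The constant $C'$ does not depend on $C_*$ once $M$ is large. Take $C_*=C'+1$. The signature estimate is another application of (F2). ∎

The shifts built from this lemma depend on $\omega$. This does little harm, because there are few of them.

**Lemma 3.4.** *Let $\mathcal F\subset\mathbb H$ be finite, with $\frac12\|h\|^2_{\mathbb H}\le R$ on $\mathcal F$. Let $\Omega$ be an event such that, for every $\omega\in G$, some $h\in\mathcal F$ has $\omega+h\in\Omega$. Then*
$$
\mathbb P(\Omega)\ge\exp\Big\{-\big(\sqrt R+\sqrt{\log(2|\mathcal F|)}\big)^2\Big\}.
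$$

*Proof.* Some fixed $h\in\mathcal F$ satisfies $\mathbb P(X+h\in\Omega)\ge1/(2|\mathcal F|)$. For $a>1$, the Cameron–Martin formula and Hölder's inequality give
$$
\mathbb P(X+h\in\Omega)\le\mathbb P(\Omega)^{1/a}e^{R/(a-1)}.
$$
Rearrange and optimise over $a$. ∎

### 3.3 A lower bound at every truncation level

**Theorem 3.5 (Type-I error, lower bound).** *Under Assumption 2.2 there are $c,\alpha_0>0$ such that*
$$
r_N(\alpha)\ge(1+m/N)^{cN}\qquad\text{for all }\alpha\le\alpha_0\text{ and }2\le N\le\infty.
$$

*Proof.* We have $N\log(1+m/N)\le m$, and $r_N$ is nondecreasing in $N$. It therefore suffices to treat $N\le c_1m$ for a small fixed $c_1$.

Let $z$ be a Lipschitz loop at $y_0$, parametrised by $[0,1]$. Let $g_i$ be the signature of $Y$ over $[(i-1)/n,i/n]$, and define
$$
\Omega_n=\big\{|Y_{i/n}-y_0|\le Cn^{-\beta}\text{ and }\|g_i-S(z)\|_1\le Cn^{-\beta}\text{ for }1\le i\le n\big\}.
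$$
Apply Lemma 3.3 successively $n$ times, with $M=n$. This moves each $\omega\in G$ into $\Omega_n$ by one of at most $C^n$ shifts.

By Lemma 2.4(c), each shift has squared Cameron–Martin norm $O(n^2)$. The part made of corrections has squared norm
$$
O(n^{2-2\beta})=o(n^{1+2H}), \tag{3.2}
$$
because $\beta,H>1/4$. Lemmas 2.4(d) and 3.4 now give, for large $n$,
$$
\mathbb P(\Omega_n)\ge e^{-Cn^2}\ \text{ for any fixed }z,\qquad\mathbb P(\Omega_n)\ge e^{-Cn^{1+2H}}\ \text{ for }z=z_0. \tag{3.3}
$$

*Case 1: $2\le N\le m^{1/8}$.* Take the square $z=\mathsf c_1$ and $n=\lfloor c\sqrt u\rfloor$, with $c$ so small that $\mathbb P(\Omega_n)>\alpha$. Let $a=[e_1,e_2]$. On $\Omega_n$, Chen's identity gives
$$
\langle a,S(Y)\rangle=2n+O(n^{1-\beta})\ge n.
$$
Put $j=\lfloor N/2\rfloor$. The $j$th shuffle power of $a$ is a signed sum of $(2j)!$ words. Dividing it by $(2j)!$ gives $w$ with $\|w\|_2\le1$ such that, on $\Omega_n$,
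$$
\langle w,S_N(Y)\rangle\ge(n/N^2)^j\ge(cm^{1/4})^j.
$$
Hence $\log r_N(\alpha)\ge cN\log m$.

*Case 2: $m^{1/8}\le N\le c_1m$.* Take $z=z_0$ and $n=\lfloor\min(c_2m,N^{9/8})\rfloor$, with $c_2<1$ so small that $\mathbb P(\Omega_n)\ge e^{-u/2}$. If $c_1\le c_2^2/4$, then
$$
n\ge N,\qquad\log(n/N)\ge c\log(1+m/N). \tag{3.4}
$$
For a large constant $R$, put $t=N/R$ and $\lambda=(t/n)^{1/7}\le R^{-1/7}$. Since $\lambda^7\ge n^{-1/9}/R$, we have $Cn^{-\beta}\le\lambda^8$ for small $\alpha$.

Let $F(s)=\|\delta_sS(Y)\|_1$. On $\Omega_n$, submultiplicativity gives
$$
F(s)\le\exp(Cns^7+\lambda t),\qquad0<s\le1. \tag{3.5}
$$

For a lower bound on $F$, we define an algebra homomorphism $Z$ into matrices indexed by $\mathbb Z/7$. The entry $(j,j+1)$ of $Z(e_i)$ is $1$ if the $(j+1)$th letter of $\mathsf x_0$ is $i$. All other entries vanish. The image of a homogeneous tensor has at most one nonzero entry in each row and column, and this entry is a coordinate of the tensor. So $Z(A)$ has norm at most $\|A\|_1$ on $\ell^1$.

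The matrix $Z(L_0)$ is diagonal, with integer entries $d_j$ and $d_0=6$. On $\Omega_n$,
$$
Z(\delta_\lambda g_i)=I+\lambda^7Z(L_0)+O(\lambda^8).
$$
For a row vector $\xi$, let $Q(\xi)=\sum_{d_j\ge1}|\xi_j|-\sum_{d_j\le0}|\xi_j|$. If $\lambda$ is small, then
$$
Q\big(\xi Z(\delta_\lambda g_i)\big)\ge(1+\tfrac12\lambda^7)Q(\xi)+(\tfrac12\lambda^7-C\lambda^8)|\xi|_{\ell^1}\ge(1+\tfrac12\lambda^7)Q(\xi).
$$
Iterating from $\xi=(1,0,\dots,0)$ yields $F(\lambda)\ge e^{t/3}$.

We now locate the levels that carry $F(\lambda)$, using (2.1) and (3.5). If $R$ is large, the levels above $N$ contribute at most $2^{-Rt}F(2\lambda)\le1$. If $\varepsilon$ is a small constant and $R$ is large, the levels below $\varepsilon t$ contribute at most $\varepsilon^{-\varepsilon t}F(\varepsilon\lambda)\le e^{t/4}$.

Since $t\to\infty$ as $\alpha\to0$, some $k\in[\varepsilon t,N]$ has $\|\pi_kS(Y)\|\ge\lambda^{-k}$. We may assume $\lambda\le1/d$. Then one coordinate of this level has modulus at least $\lambda^{-k/2}\ge\lambda^{-\varepsilon t/2}$.

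There are at most $4d^N=e^{o(u)}$ signed words of length at most $N$. One fixed signed word therefore attains this bound with probability greater than $e^{-u}$. Thus $\log r_N(\alpha)\ge cN\log(n/N)$, and (3.4) concludes the proof. ∎

### 3.4 The exact constant

We first express $\Lambda$ in terms of individual levels. Let $\mathcal C$ be the set of limits $(\theta,a)$ of
$$
\big(k/T,\ T^{-1}\log\|\pi_kS(y;h)\|\big)
$$
along sequences in which $T\to\infty$, $h$ is Lipschitz and $T$-admissible, and $\|\pi_kS(y;h)\|\ge1$.

**Lemma 3.6.** *The set $\mathcal C$ is compact and contains $(0,0)$, and*
$$
\Lambda(\theta)=\max\{a:\ (\theta',a)\in\operatorname{conv}\mathcal C,\ \theta'\le\theta\}.
$$
*In particular, $\Lambda$ is nondecreasing, concave and continuous on $(0,\infty)$, and it equals $\kappa(1)$ for large $\theta$.*

*Proof.* The set is closed, and it is bounded by (2.4). The choice $k=0$ gives $(0,0)$.

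The largest of the terms $\lambda^k\|\pi_kS(y;h)\|$ is at least $1$. By (2.1) and (2.4), their sum is at most $CT$ times the largest. Hence
$$
\kappa(\lambda)=\max_{(\theta',a)\in\mathcal C}(a+\theta'\log\lambda).
$$
It follows that
$$
\Lambda(\theta)=\inf_{s\ge0}\ \max_{(\theta',a)\in\operatorname{conv}\mathcal C}\{a+s(\theta-\theta')\}.
$$
The minimax theorem gives the stated formula. ∎

A nearly optimal control need not be stable under noise, and repeating it may cause its signature to cancel. We get round both problems by running it forwards and backwards, with a tiny loop inserted at each turn to prevent cancellation. We measure growth against a family of functionals small enough for a union bound.

For an integer $K$, let $\mathcal W_K$ be the set of finite tensor products of homogeneous tensors, each of degree at most $K$ and norm at most $1$. Write $|w|$ for the degree of $w$. For $b>0$ and $\nu\ge0$, define
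$$
[A]_\nu=[A]_{\nu,K}:=\sup_{w\in\mathcal W_K}e^{-b(|w|-\nu)^+}\,|\langle w,A\rangle|.
$$
This is a norm, and it is nondecreasing in $\nu$ and in $K$. When $\|A\|_1<\infty$, the supremum is attained.

Contracting the last slots of $w\in\mathcal W_K$ with a homogeneous tensor of norm at most $1$ gives another element of $\mathcal W_K$, of no larger degree. Therefore
$$
[AB]_{\nu+\nu'}\le e^{b\nu'}[A]_\nu\|B\|_1\qquad\text{for }\nu'\ge0. \tag{3.6}
$$

**Proposition 3.7.** *Let $(\theta,a)\in\mathcal C$ and $\varepsilon,b>0$. There are an integer $K$, a point $y$, a period $\tau>0$, a $\tau$-periodic Lipschitz path $\gamma$, and a finite set $\mathcal G$ of controls on $[0,\tau]$ with the following properties.*

*(i) The mean of $D_\gamma$ is at most $1+\varepsilon$.*

*(ii) Each $\eta\in\mathcal G$ equals $\gamma$ at $0$ and $\tau$, and satisfies $|\eta-\gamma|\le\varepsilon$ and $|\dot\eta-\dot\gamma|\le\varepsilon$. Its skeleton from $y$ returns to $y$.*

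*(iii) For all $\nu\ge0$ and all $A$ with $\|A\|_1<\infty$,*
$$
\max_{\eta\in\mathcal G}\,[A\,S(y;\eta)]_{\nu+(\theta+\varepsilon)\tau}\ge e^{(a-\varepsilon)\tau}[A]_\nu.
$$

The proof is deterministic and is given in Appendix A.

**Theorem 3.8 (Type-I error, exact asymptotics).** *Let Assumption 2.2 hold. Suppose that $\alpha\to0$ and that $N=N(\alpha)\in\mathbb N\cup\{\infty\}$ satisfies $N/m\to\theta\in(0,\infty]$. Then*
$$
\lim\frac{\log r_N(\alpha)}m=\lim\frac{\log\bar r_N(\alpha)}m=\Lambda(\theta)\in(0,\infty).
$$

*Proof.* **Step 1: the upper bound.** Fix $\lambda\in(0,1]$ and $\varepsilon>0$. By Definition 2.5, scaling and Lemma 2.3, every control on $[0,1]$ satisfies
$$
\log\|\delta_\lambda S(y;h)\|_1\le(\kappa(\lambda)+\varepsilon)\,\mathcal E(h)^{q/2}+C_\varepsilon\qquad\text{for all }y. \tag{3.7}
$$

Work on the event (2.2). Cut $[0,1]$ into $n=\lceil\delta m\rceil$ equal intervals $I_i$. Let $g_i$ be the signature of $Y$ on $I_i$, and let $E_i=n^{-2H}\mathcal E_{I_i}(h)$ be the rescaled energy of $h$ there. By Lemma 2.4(b), Hölder's inequality and the identity $1-q/2=Hq$,
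$$
\sum_iE_i\le n^{-2H}u\le\delta^{-2H}m,\qquad\sum_iE_i^{q/2}\le n^{1-q/2}(n^{-2H}u)^{q/2}=m.
$$

Fix $R\ge1$. If $E_i\le R$, then (F2) puts $g_i$ within $C_Rn^{-\beta}$ of a skeleton signature, and this is at most $1$ for small $\alpha$. Dilated signatures have norm at least $1$, so (3.7) gives
$$
\log\|\delta_\lambda g_i\|_1\le(\kappa(\lambda)+\varepsilon)E_i^{q/2}+C_\varepsilon+1.
$$
If $E_i>R$, Lemmas 2.3 and 2.4(c) give
$$
\log\|\delta_\lambda g_i\|_1\le CE_i^{q/2}\le CR^{q/2-1}E_i.
$$
Summing over $i$, we obtain
$$
\log\|\delta_\lambda S(Y)\|_1\le(\kappa(\lambda)+\varepsilon)m+(C_\varepsilon+1)n+CR^{q/2-1}\delta^{-2H}m.
$$

Choose $\delta$ small and then $R$ large. For small $\alpha$, the right-hand side is at most $(\kappa(\lambda)+3\varepsilon)m$. Apply (2.1) and optimise over $\lambda$, taking $\lambda=1$ if $\theta=\infty$. This yields
$$
\limsup m^{-1}\log\bar r_N(\alpha)\le\Lambda(\theta).
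$$
Together with Theorem 3.5, it also shows that $\Lambda(\theta)>0$.

**Step 2: a schedule of moves.** For the lower bound, fix a finite $\theta>0$ and a small $\varepsilon>0$. Set $b=C_0/\varepsilon$, with $C_0$ from Theorem 3.1. By Lemma 3.6, there are finitely many points $(\theta_j,a_j)\in\mathcal C$ and convex weights $t_j$ such that
$$
\sum_jt_j\theta_j\le\theta,\qquad\sum_jt_ja_j=\Lambda(\theta).
$$
Take $K_j,y_j,\tau_j,\gamma_j,\mathcal G_j$ from Proposition 3.7, indexed so that $K_1\le K_2\le\cdots$. Let $K$ be the largest $K_j$.

The schedule has one phase for each $j\ge1$. Phase $j$ begins with a fixed move of duration $1$ from $y_{j-1}$ to $y_j$. It continues with
$$
n_j=\lfloor(1-4\varepsilon)t_jm/\tau_j\rfloor
$$
moves $(y_j,\eta)$ with $\eta\in\mathcal G_j$. The total duration is $M=(1-4\varepsilon)m+O(1)$, and we compress the schedule to $[0,1]$.

Given $\omega\in G$, we build a shift $h$ one move at a time. Let $A$ be the signature accumulated so far by the solution driven by $T_h\mathbf X(\omega)$. Choose $\eta\in\mathcal G_j$ by Proposition 3.7(iii), and then choose its correction by Lemma 3.3. The signature $g$ of the new piece is within $CM^{-\beta}$ of $S(y_j;\eta)$. For large $M$, (3.6) gives
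$$
[Ag]_{\nu+(\theta_j+\varepsilon)\tau_j,\,K_j}\ge e^{(a_j-2\varepsilon)\tau_j}[A]_{\nu,K_j}.
$$

The first move of each phase is also corrected by Lemma 3.3. It costs only a bounded factor, since $[A]_\nu\le[Ag]_\nu\|g^{-1}\|_1$. Starting from $[1]_0=1$, we find that $\omega+h$ belongs to
$$
\Omega:=\big\{[S(Y)]_{(\theta+\varepsilon)m,\,K}\ge e^{\Lambda_\varepsilon m}\big\},\qquad\Lambda_\varepsilon:=(1-4\varepsilon)\Lambda(\theta)-3\varepsilon>0.
$$

**Step 3: the probability of $\Omega$.** There are $e^{O(m)}=e^{o(u)}$ possible shifts. Before corrections, each shift has the form treated in Lemma 2.4(d), with $\bar e=1+\varepsilon$. The corrections are negligible, as in (3.2). Hence every shift satisfies
$$
\tfrac12\|h\|^2_{\mathbb H}\le\big(\sqrt{1+\varepsilon}+\varepsilon+o(1)\big)^2(1-4\varepsilon)^{1+2H}u\le e^{-2\varepsilon}u.
$$
Lemma 3.4 gives $\mathbb P(\Omega)\ge e^{-(1-\varepsilon)u}$ for small $\alpha$.

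**Step 4: a single functional.** Intersect $\Omega$ with the event (3.1). The intersection has probability at least $\frac12e^{-(1-\varepsilon)u}$. On it, any $w\in\mathcal W_K$ attaining the norm in the definition of $\Omega$ satisfies
$$
|\langle w,S(Y)\rangle|\ge e^{\Lambda_\varepsilon m},\qquad|w|\le(\theta+\varepsilon)m+C_0m/b=(\theta+2\varepsilon)m.
$$

Fix a finite $\delta$-net of the unit ball in each degree $1,\dots,K$. Replace the factors of $w$, one at a time, by the net element that maximises the modulus of the pairing with $S(Y)$. Each replacement retains at least a fraction $1-\delta$ of that modulus. There are at most $(\theta+2\varepsilon)m$ factors of positive degree. For small $\delta$, the modulus therefore remains at least $e^{(\Lambda_\varepsilon-\varepsilon)m}$.

There are only $e^{O(m)}$ signed products of this many net elements. One of them, say $w^*$, is deterministic, has $\|w^*\|_2\le1$ and degree at most $(\theta+2\varepsilon)m$, and satisfies
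$$
\mathbb P\big(\langle w^*,S(Y)\rangle\ge e^{(\Lambda_\varepsilon-\varepsilon)m}\big)\ge e^{-(1-\varepsilon)u-O(m)}>\alpha.
$$
Hence $\log r_N(\alpha)\ge(\Lambda_\varepsilon-\varepsilon)m$ whenever $N\ge(\theta+2\varepsilon)m$ and $\alpha$ is small.

Apply this with any finite $\theta$ below $\lim N/m$, and let $\varepsilon\to0$. Then let $\theta$ increase to $\lim N/m$ and use Lemma 3.6. ∎

**Corollary 3.9 (Untruncated statistics).** *Under Assumption 2.2,*
$$
\lim_{r\to\infty}\frac{\log\sup_{\|w\|_2\le1}\mu(\langle w,S(Y)\rangle>r)}{(\log r)^{1+2H}}
=\lim_{r\to\infty}\frac{\log\mu(\|S(Y)-\mathbb ES(Y)\|_2>r)}{(\log r)^{1+2H}}
=-\frac1{\kappa(1)^{1+2H}}.
$$

*Proof.* Inverting Theorem 3.8 with $N=\infty$ gives the first limit. It gives the same limit for the tail of $\|S(Y)\|_1$. The tail of $\|S(Y)\|_2$ lies between these two tails. Finally, $\mathbb E\|S(Y)\|_1<\infty$ because $1+2H>1$, so centring changes the norm by at most a constant. ∎

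## 4 Examples

### 4.1 Anomalous diffusion as the null hypothesis

Let $Y$ be fBm itself, with $d\ge2$ and $H\in(1/4,1/2]$. Then $\delta_\lambda S(h)=S(\lambda h)$, and scaling gives $\kappa(\lambda)=\kappa\lambda^q$, where $\kappa=\kappa(1)$. Therefore
$$
\Lambda(\theta)=\begin{cases}\dfrac\theta q\log\dfrac{eq\kappa}\theta,&\theta\le q\kappa,\\[2mm]\kappa,&\theta\ge q\kappa.\end{cases}
$$
To leading logarithmic order, the critical value stops growing at the truncation level $N=q\kappa m$.

For $H<1/2$, the untruncated statistic has a tail heavier than any log-normal one, although $Y$ is Gaussian. The condition $d\ge2$ is necessary for this, since $\|S(Y)\|_1=e^{|Y_1-Y_0|}$ when $d=1$.

### 4.2 Brownian motion

Now take $H=1/2$. A $T$-admissible control has length at most $\sqrt2\,T$. Moreover, $\log\|S(h)\|_1$ is at most the length of $h$, with equality for segments. Hence $\kappa=\sqrt2$, and in every dimension $d\ge2$,
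$$
\log r_\infty(\alpha)\sim\sqrt{2\log(1/\alpha)}.
$$

## 5 Conclusion

The critical value of a signature test need not diverge with the truncation level. For elliptic equations driven by fBm with $H\in(1/4,1/2]$, its logarithm has order $N\log(1+m/N)$ at all levels $N\ge2$. It is asymptotic to $m\Lambda(\theta)$ when $N/m\to\theta>0$.

Several questions remain open. For $N=o(m)$ we have determined the order of the logarithm but not its constant. We have no closed form for $\kappa$ when $H<1/2$. The lower bounds use ellipticity, and we do not treat hypoelliptic equations or the range $H>1/2$.

## Appendix A Proof of Proposition 3.7

### A.1 Marker words

A word of length $7$ in the letters $1,2$ has *type* $0$ if it contains exactly two $2$'s, and *type* $1$ if it contains exactly five. For a binary string $v$, a word has type $v$ if its consecutive blocks of length $7$ have types $v_1,v_2,\dots$. Every word in the support of $L_i$ has type $i$.

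Given $v\in\{0,1\}^\ell$, define the binary string
$$
\mathsf v=0\,1^{2\ell+2}\,0\,v\,v\,1\,0,
$$
and the ordered products
$$
P_v=\prod_jL_{\mathsf v_j},\qquad\mathsf x_v=\prod_j\mathsf x_{\mathsf v_j}.
$$
Every word in the support of $P_v$ has type $\mathsf v$, and $\langle\mathsf x_v,P_v\rangle=6^{4\ell+6}\ge1$.

**Lemma A.1.** *Consider a word containing a distinguished copy of $\mathsf x_v$. Any other window of type $\mathsf v$ in this word overlaps that copy in at most seven letters.*

*Proof.* The six windows of length $7$ that straddle the middle of $\mathsf x_0\mathsf x_1$ are
$$
1212112,\quad2121122,\quad1211221,\quad2112212,\quad1122121,\quad1221212.
$$
Each contains three or four $2$'s, so none has a type. The same holds for $\mathsf x_1\mathsf x_0$.

Suppose the overlap has at least eight letters. It then crosses the boundary between the first two blocks of $\mathsf x_v$, or the boundary between the last two. These pairs of blocks are $\mathsf x_0\mathsf x_1$ and $\mathsf x_1\mathsf x_0$. So the blocks of the window must be aligned with those of $\mathsf x_v$.

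It follows that $\mathsf v$ has a proper prefix of some length $j\ge2$ that is also a suffix. If $j\le2\ell+3$, the prefix ends in $1$ and the suffix ends in $0$. If $j>2\ell+3$, the string $1^{2\ell+2}$ would occur at two different positions in $\mathsf v$. Both cases are impossible. ∎

### A.2 Preventing cancellation

**Lemma A.2.** *Fix $b>0$. For large $T$, and with $K=\lceil T^2\rceil$, there is a finite set $\mathcal L$ of loops with the following properties. Each loop is a concatenation of dilates of $z_0$ and $z_1$, and has length at most $e^{-\sqrt T}$. Whenever*
$$
\|\delta_2B\|_1\le e^{C_1T},\qquad\|\pi_kB\|\ge1,\qquad\|A\|_1<\infty,\qquad\nu\ge0,
$$
*we have*
$$
\max_{z\in\mathcal L}\,[A\,S(z)\,B]_{\nu+k+\sqrt T}\ge e^{-T^{3/4}}\,\|\pi_kB\|\,[A]_\nu.
$$

*Proof.* The hypotheses imply $k\le2C_1T$. Let $\ell=\lceil\log_2(48K)\rceil$, so that $|\mathsf x_v|\le\sqrt T$ for large $T$. Let $B'$ be the truncation of $B$ at degree $K/2$, and put $\nu'=\nu+k+\sqrt T$.

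*Step 1: an exact marker.* We show that some $v\in\{0,1\}^\ell$ satisfies
$$
[AP_vB']_{\nu'}\ge\tfrac14\|\pi_kB\|\,[A]_\nu. \tag{A.1}
$$

Let $w=w_1\cdots w_r\in\mathcal W_K$ attain $[A]_\nu$, written with as few factors as possible. If $r\ge2$, the last two factors have total degree greater than $K$, since otherwise they could be merged. If $r<2$, pad with factors equal to $1$. In either case, the last $K$ slots of $w$ belong to $w_{r-1}w_r$. Put $W=\pi_kB/\|\pi_kB\|$.

Let $\Pi_v$ be the orthogonal projection onto the span of the words that have no window of type $v$. A word of length at most $K$ has windows of at most $K$ different types in $\{0,1\}^\ell$. Hence the average over $v$ of
$$
\|w_{r-1}-\Pi_vw_{r-1}\|^2+\|w_r-\Pi_vw_r\|^2+\|W-\Pi_vW\|^2
$$
is at most $3K2^{-\ell}\le1/16$. Choose $v$ for which all three norms are at most $1/4$.

Let $\tilde w$ be $w$ with $\Pi_v$ applied to each of its last two factors. Then $w-\tilde w$ is a sum of two elements of $\frac14\mathcal W_K$ of degree $|w|$. Since $w$ maximises $|\langle\cdot,A\rangle|$ among elements of $\mathcal W_K$ of that degree,
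$$
|\langle\tilde w,A\rangle|\ge\tfrac12|\langle w,A\rangle|.
$$
We also have $\langle\Pi_vW,B\rangle\ge\frac12\|\pi_kB\|$.

Set $w'=\tilde w\,\mathsf x_v\,(\Pi_vW)\in\mathcal W_K$. Suppose that $\langle w',AP_v\pi_jB\rangle\ne0$ for some $j\le K/2$ with $j\ne k$. Then a word in the support of $w'$ has a window of type $\mathsf v$ among its last $K$ letters, and this window is not the distinguished copy of $\mathsf x_v$.

By Lemma A.1, the part of this window of type $vv$ lies entirely on one side of $\mathsf x_v$. It therefore lies within the slots of $\Pi_vW$, or within those of the last two factors of $\tilde w$. In either case, one of its two halves lies within a single projected factor. This contradicts the definition of $\Pi_v$.

So only $j=k$ contributes, and
$$
\langle w',AP_vB'\rangle=\langle\tilde w,A\rangle\,\langle\mathsf x_v,P_v\rangle\,\langle\Pi_vW,B\rangle.
$$
Since $|w'|-\nu'\le|w|-\nu$, this proves (A.1).

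*Step 2: replacing the marker by loops.* Let $J=\lceil T^{2/3}\rceil$, and define
$$
\tilde L_i=e^{7J}\Bigg(\prod_{0\le j\le J,\ j\ne7}\frac{\delta_{1/2}-2^{-j}\,\mathrm{Id}}{2^{-7}-2^{-j}}\Bigg)\delta_{e^{-J}}S(z_i).
$$
This is a linear combination of the signatures of the loops $2^{-j}e^{-J}z_i$, for $0\le j\le J$. Its coefficients have absolute sum $e^{O(J)}$. It agrees with $L_i$ in all degrees up to $J$, so
$$
\|\tilde L_i-L_i\|_1\le e^{-J^2+O(J)}.
$$

Let $\mathcal L$ consist of all concatenations of $4\ell+6$ of these loops. They have length $O(\ell e^{-J})\le e^{-\sqrt T}$. The product $\tilde P_v=\prod_j\tilde L_{\mathsf v_j}$ is a linear combination of the signatures $S(z)$, $z\in\mathcal L$. Its coefficients have absolute sum $e^{O(J\log T)}$.

By (2.1) and the hypothesis on $B$,
$$
\|\tilde P_vB-P_vB'\|_1\le C^\ell e^{C_1T}\big(e^{-J^2+O(J)}+2^{-K/2}\big).
$$
This tends to zero even after multiplication by $e^{b(k+\sqrt T)}=e^{O(T)}$. Hence (3.6) and (A.1) give, for large $T$,
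$$
[A\tilde P_vB]_{\nu'}\ge\tfrac18\|\pi_kB\|\,[A]_\nu.
$$
Expand $\tilde P_v$ and use the triangle inequality. Since $J\log T=o(T^{3/4})$, the lemma follows. ∎

### A.3 Construction of the periodic control

*Proof of Proposition 3.7.* Take a sequence $(T,h,k)$, with starting points, that realises $(\theta,a)\in\mathcal C$. All limits below are along this sequence.

*Trimming.* If $H=1/2$, let $t_0=0$ and $t_1=T$. Otherwise, since $\int_0^TD_{\tilde h}\le T$, we can choose $t_0\in[0,1]$ and $t_1\in[T-1,T]$ with $D_{\tilde h}(t_i)\le T$. Let $I=[t_0,t_1]$. Let $y$ be the position of the skeleton at time $t_0$, and let $B$ be its signature over $I$.

The two discarded pieces have duration at most $1$ and energy at most $T$. By Lemmas 2.3 and 2.4, their signatures have norm $e^{O(T^{q/2})}=e^{o(T)}$. Choose $k'\le k$ to maximise $\|\pi_{k'}B\|$. Chen's identity gives
$$
k'\le(\theta+o(1))T,\qquad\|\pi_{k'}B\|\ge\max\{1,e^{(a-o(1))T}\}. \tag{A.2}
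$$
By (2.4), both $B$ and $B^{-1}$ satisfy the hypotheses of Lemma A.2 at level $k'$.

*The path $\gamma$.* One period of $\gamma$ consists of a pause of duration $1/T$, the path $h|_I$, a second such pause, and the reversal of $h|_I$. The period is $\tau=2T+O(1)$. If $H=1/2$, the energy per period is at most $2T$.

For $H<1/2$, we split the double integral that gives the energy per period into two parts.

First take the pairs of times that both lie outside the pauses. Collapsing the pauses does not increase distances, and it turns $\gamma$ into the even periodic extension of $h|_I$. These pairs therefore contribute at most $2\mathcal E_I(h)\le2T$, by Lemma 2.4(b).

The remaining pairs contribute at most twice the integral of $D_\gamma$ over the two pauses. For $t$ in the pause at $h(t_i)$, the two adjacent runs contribute at most $2D_{\tilde h}(t_i)\le2T$ to $D_\gamma(t)$. All times beyond these runs are at distance at least $T-2$. They contribute $O(1)$, because the squared oscillation of $h$ is $O(T^{1+2H})$ by Lemma 2.4(a) and (c). As the pauses last $1/T$, the remaining pairs contribute $O(1)$ in total.

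The mean of $D_\gamma$ is thus at most $1+o(1)$, which proves (i).

*The set $\mathcal G$.* Given $z,z'\in\mathcal L$, insert the control that generates $z$ into the first pause, and the control that generates $z'$ into the second. Each loop is based at the current position of the skeleton and is traversed at constant speed. Let $\mathcal G$ be the set of controls obtained in this way.

By Section 2.4, the inserted controls are closed. They have size $O(e^{-\sqrt T})$ and speed $O(Te^{-\sqrt T})$. The skeleton returns to $y$ at time $\tau$. This proves (ii) for large $T$.

The signature of the skeleton is $S(z)\,B\,S(z')\,B^{-1}$. Applying Lemma A.2 twice gives
$$
\max_{\eta\in\mathcal G}\,[A\,S(y;\eta)]_{\nu+2k'+2\sqrt T}\ge e^{-2T^{3/4}}\|\pi_{k'}B\|^2\,[A]_\nu.
$$
Together with (A.2) and $\tau=2T+O(1)$, this proves (iii) for large $T$. ∎
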